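\documentclass[12pt,reqno]{amsart}
\usepackage[margin=2.9cm]{geometry}
\usepackage{amssymb,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Gain}{Gain}
\DeclareMathOperator{\GGain}{GGain}
\DeclareMathOperator{\val}{value}
\DeclareMathOperator{\Red}{Red}

\begin{document}

\title[Safe strategies with small support]{Safe strategies with small support for competitive diffusion: a threshold at treewidth four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In two-player competitive diffusion with one starting vertex each, the safety value is the largest expected gain that a player can guarantee against an unknown opponent. Janssen and Vautour studied it on trees, and suggested that strategies using only a few vertices should remain useful on other graphs. We determine how far this holds in terms of treewidth. On every connected graph of treewidth at most three, some strategy on $O(\varepsilon^{-4})$ vertices guarantees a fraction $1-\varepsilon$ of the safety value. This fails at treewidth four: for a small absolute $\varepsilon$, there are $n$-vertex graphs on which $\Omega(\log n)$ vertices are needed. At treewidth $k$, the worst-case fraction that can be guaranteed with a number of vertices independent of $n$ is $\Theta(1/k)$. Our construction also shows that finding a mixed Nash equilibrium of the game is PPAD-complete on graphs of treewidth at most $14$.
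\end{abstract}

\maketitle

\section{Introduction}

A company that launches a product through a social network must decide where to start, and it rarely knows where its rival will start. \emph{Competitive diffusion} \cite{AFPT} is a simple model of this situation. Each player selects a vertex of a graph, and the two messages spread along the edges at the same speed. A user keeps the message that arrives first. A user who receives both at once turns grey and passes on neither.

A cautious player will look for a mixed strategy whose expected gain is large whatever her opponent does. The best such guarantee is the \emph{safety value}. Janssen and Vautour \cite{JV} estimated it for spiders with equal legs and computed it for complete trees. For general trees they designed a heuristic that uses the centroid and at most three vertices in each branch. They ended by proposing that this approach, of randomizing over a few central vertices, should carry over to graphs with cycles.

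In this paper we ask when a few vertices are enough, wherever in the graph they lie. We measure the distance from a tree by treewidth, and find a sharp threshold. All our results concern two players, one starting vertex each, and connected unweighted graphs.

If the treewidth is at most three, then a fraction $1-\varepsilon$ of the safety value can be guaranteed with $O(\varepsilon^{-4})$ vertices, regardless of the size of the graph (Theorem~\ref{thm:three}). This covers trees, outerplanar graphs, series-parallel graphs and Apollonian networks. At treewidth four there is no such bound: for $\varepsilon=10^{-6}$, some $n$-vertex graphs require $\Omega(\log n)$ vertices (Theorem~\ref{thm:four}). The loss becomes severe as the treewidth $k$ grows. A fraction $1/(k+2)$ of the safety value can always be guaranteed with $2k+2$ vertices, and no bounded number of vertices does better than $O(1/k)$ in the worst case (Theorem~\ref{thm:large}).

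The cause is the grey vertices. When the two messages meet across a separator of size three, the fate of each user is decided by a bounded number of comparisons. At treewidth four, blocking can be used to prescribe the winner at a given user separately for every pair of starting vertices in a large set. This also has a consequence for self-interested players: finding a mixed Nash equilibrium is PPAD-complete on graphs of treewidth at most $14$ (Theorem~\ref{thm:ppad}).

\subsection{Related Work}

Most work on competitive diffusion concerns pure Nash equilibria. Two players always have one on a tree \cite{SM}, and games with more players are treated in \cite{BFT}. Deciding existence is NP-hard when the number of players is part of the input \cite{EB,Ito}. The safe game originates in the manuscript \cite{BJNR}, and \cite{JV} is the closest work to ours.

In any $n\times n$ zero-sum game with payoffs in $[0,1]$, a strategy on $O(\varepsilon^{-2}\log n)$ rows comes within $\varepsilon$ of the value \cite{Alt,LY}. The logarithm cannot be removed in general \cite{FNS}. The basic obstacle, which we also use, is a tournament with no small dominating set \cite{Erd,GS}. Our encoding of tournaments is in the spirit of McGarvey's theorem \cite{McG}, except that here a single user realizes the whole tournament.

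Charikar, Ramakrishnan and Wang \cite{CRW} removed the logarithm for elections in which every voter ranks the candidates. Related results based on VC-dimension appear in \cite{ABKKW,BCT}. We borrow from \cite{CRW} the idea of bounding the sampling error for each user and then adding over the users. Their setting corresponds to Voronoi games, where users rank the starting vertices by distance. In competitive diffusion the choices of a user need not follow any ranking, and our main task is to control this.

\section{Preliminaries}

\subsection{Competitive Diffusion Model}

It is convenient to let colours enter a graph at different times. An \emph{input} is a triple $(u,c,t)$, where $u$ is a vertex, $c$ is red or blue, and $t$ is an integer. A vertex $u$ is \emph{offered} the colour $c$ at time $t$ if $(u,c,t)$ is an input, or if a neighbour of $u$ took the colour $c$ at time $t-1$. Each vertex is white until the time of its first offer. It then takes the colour offered if there is only one, and turns grey if there are two. Later offers are ignored.

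In the \emph{play} $(x,y)$, Player 1 (she) has the input $(x,\text{red},0)$ and Player 2 (he) has the input $(y,\text{blue},0)$. We call $x$ and $y$ the \emph{seeds}, and say that a seed \emph{wins} the vertices that take its colour. The following observation is essentially Lemma 1 of \cite{EB}.

\begin{lemma}\label{lem:dist}
Suppose that the only inputs are $(u_1,c_1,t_1)$ and $(u_2,c_2,t_2)$. Let $F$ be a set of vertices that turn grey, and let $d$ denote distance in $G-F$. If $t_1+d(u_1,h)<t_2+d(u_2,h)$, then $h$ takes the colour $c_1$ at time $t_1+d(u_1,h)$.
\end{lemma}

\begin{proof}
Grey vertices make no offers, so $F$ may be deleted. The strict inequality holds at every vertex of a shortest path from $u_1$ to $h$, and we use induction along this path.
\end{proof}

\subsection{Safe Game and Notations}

Let $G$ be a connected graph with $n$ vertices. We write $\Gain(x,y)$ for the number of vertices won by $x$ in the play $(x,y)$. A \emph{strategy} is a probability distribution on the vertices, and its \emph{support} is the set of vertices with positive probability. Functions of two seeds are extended to strategies by taking expectations. The \emph{guaranteed gain} of a strategy $X$ and the \emph{safety value} of $G$ are
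\[
\GGain(X)=\min_y\Gain(X,y),\qquad \val(G)=\max_X\GGain(X).
\]
Since $\Gain(X,X)\le n/2$, we have $\val(G)\le n/2$.

\subsection{Treewidth and Central Bags}

A \emph{tree decomposition} of $G$ is a tree whose nodes are sets of vertices, called \emph{bags}. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. The \emph{width} is the largest size of a bag minus one, and the \emph{treewidth} of $G$ is the least possible width. We use the following standard facts (see \cite{RS}).
\begin{itemize}
\item[(T1)] For every vertex set $P$, every tree decomposition has a bag $W$ such that each component of $G-W$ contains at most half of $P$.
\item[(T2)] A graph of treewidth at most $k$ has a decomposition of width at most $k$ in which adjacent bags share at most $k$ vertices. For any bag $W$ of this decomposition, each component of $G-W$ has at most $k$ neighbours in $W$.
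\item[(T3)] A decomposition of width at least two can be extended, at no cost in width, when edges are subdivided or leaves are attached.
\end{itemize}
The bag in (T1) takes over the role of the centroid of a tree.

\begin{lemma}\label{lem:bag}
If $G$ has treewidth at most $k$ and $0<\delta<1$, then some strategy $X$ supported on at most $2k+2$ vertices satisfies
\[
\GGain(X)\ge\min\Big\{(1-\delta)\val(G),\ \frac{\delta n}{2k+2}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $W$ as in (T1) with $P=V(G)$ and $|W|\le k+1$. If $y\notin W$, then every vertex outside the component of $y$ in $G-W$ is strictly closer to some vertex of $W$ than to $y$. So the uniform strategy on $W$ gains at least $n/(2k+2)$ against $y$.

If Player 2 is confined to $W$, the game has at most $k+1$ columns, so it has an optimal strategy on at most $k+1$ rows. This strategy gains at least $\val(G)$ against every $y\in W$. Mix the two strategies with probabilities $\delta$ and $1-\delta$.
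\end{proof}

\section{Graphs of Treewidth at Most Three}

We will obtain a strategy with small support by sampling from an optimal one. For this we must show that the outcome at a fixed vertex depends on the two seeds in a simple way.

\subsection{Deadlines}

We first examine the effect of adding inputs of one colour.

\begin{definition}
Fix a graph, a vertex $h$ and a finite list $\mathcal I$ of inputs. Let $\tau(q)$ be the time of the first offer to $q$ under $\mathcal I$, or $\infty$ if there is none. The \emph{deadline} of a vertex $u$ is
\[
\theta(u)=\max_{u=q_0,q_1,\dots,q_l=h}\ \min_{0\le i\le l}\big(\tau(q_i)-i\big),
\]
where the maximum is over paths from $u$ to $h$, and is $-\infty$ if there is none.
\end{definition}

\begin{lemma}\label{lem:deadline}
Let $\mathcal I'$ consist of $\mathcal I$ and further inputs $(u_j,c,t_j)$, all of one colour $c$.
\begin{itemize}
\item[(i)] If $t_j>\theta(u_j)$ for all $j$, then the first offer to $h$ has the same time and colours under $\mathcal I'$ as under $\mathcal I$, or is absent under both.
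\item[(ii)] If $t_j<\theta(u_j)$ for some $j$, then $h$ takes the colour $c$ under $\mathcal I'$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Call $q$ \emph{affected} if its first offer differs in the two runs, and let $\delta(q)\le\tau(q)$ be the earlier of the two first-offer times. The sets of colours offered to $q$ at time $\delta(q)$ differ. So either there is a new input at $q$ at this time, or some neighbour $q'$ took a colour at time $\delta(q)-1$ in one run and did not take that colour at that time in the other. In the second case $q'$ is affected and $\delta(q')\le\delta(q)-1$.

If $h$ is affected, repeating this step gives a path $u_j=q_0,\dots,q_l=h$ with $t_j+i\le\delta(q_i)\le\tau(q_i)$ for all $i$. Hence $t_j\le\theta(u_j)$.

(ii) Say $c$ is red. A vertex is red at time $t$ exactly when, for some $s\le t$, it has been offered red but not blue by time $s$. The same holds with the colours exchanged. By induction on time, passing from $\mathcal I$ to $\mathcal I'$ can only enlarge the red set and shrink the blue set at each time. So under $\mathcal I'$ no vertex $q$ is offered blue before $\tau(q)$. Choose a path from $u_j$ to $h$ with $t_j+i<\tau(q_i)$ for all $i$. By induction on $i$, the vertex $q_i$ is red by time $t_j+i$.
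\end{proof}

\subsection{Separators of Size Three}

\begin{definition}
A \emph{comparison tree} is a decision tree on pairs $(x,y)$ in which each internal node carries two real functions $a,b$ and branches three ways on the sign of $a(x)+b(y)$.
\end{definition}

\begin{lemma}\label{lem:sep}
There is an absolute constant $\nu$ with the following property. Let the connected graph $G$ be the union of two induced subgraphs $G_1,G_2$ with at most three common vertices, and let $v\in V(G)$. Then a comparison tree with at most $\nu$ internal nodes decides, for $x\in V(G_1)$ and $y\in V(G_2)$, whether $x$ wins $v$ in the play $(x,y)$.
\end{lemma}

\begin{proof}
It suffices to use a bounded number of queries on each pair. Call a quantity \emph{split} if it has the form $a(x)+b(y)$ on the pairs that reach the current node. One query compares two split quantities. One query also answers any yes-or-no question about $x$ alone or $y$ alone, such as whether a function of one seed is infinite. Let $S=V(G_1)\cap V(G_2)$. The case $x=y$ requires $x,y\in S$, so it is detected by a bounded number of queries. Assume $x\ne y$.

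\smallskip
\emph{Local runs.} A \emph{local run} on $G_i$ is a diffusion on $G_i$ minus a known subset of $S$. Its inputs are the seed of that side ($x$ for $G_1$, $y$ for $G_2$) and at most three others, at known vertices of $S$, with known colours and split times. To \emph{resolve} a vertex $h$ is to learn the colours of its first offer, if any, and to express its time as a split quantity. We claim that a bounded number of queries achieves the following.
\begin{itemize}
\item[(A)] If there are at most two inputs, we resolve $h$.
\item[(B)] If some colour has at most one input, we either resolve $h$ or learn that $h$ takes the other colour.
\end{itemize}

If all inputs have one colour, the time at $h$ is a minimum of split quantities, and both claims are clear. For (A), compare $t_1+d(u_1,h)$ with $t_2+d(u_2,h)$. If they differ, Lemma~\ref{lem:dist} applies. If both are infinite, there is no offer. If they are equal and finite, the time of the second input is a function of the seed. Then so is the whole run, and we ask for the result.

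For (B), let $\mathcal I$ initially consist of the lone input of its colour, and let $t_0$ be its time. We maintain that the times in $\mathcal I$ differ from $t_0$ by functions of the seed. The deadline of each remaining input is then $t_0$ plus a function of the seed, so we can compare it with the time of that input. If some input is early, Lemma~\ref{lem:deadline}(ii) applies. If all are late, Lemma~\ref{lem:deadline}(i) shows that the first offer to $h$ is the one under $\mathcal I$. Its colours depend only on the seed, and its time is $t_0$ plus a function of the seed, so we resolve $h$. Otherwise some input is exactly on its deadline. We move it into $\mathcal I$, which preserves the invariant, and repeat.

\smallskip
\emph{Simulation.} We now \emph{settle} the vertices of $S$ one at a time, in the order of their first offers in the real play. At each stage, define the local run on $G_i$ as follows. Delete the settled vertices that turned grey. If a settled vertex $s$ took the colour $c$ at time $t$, and received no offer at that time from the seed of $G_i$ or from a neighbour in $G_i$, add the input $(s,c,t)$. Each settled vertex thus gives an input to at most one side.

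By induction on time, both local runs agree with the real play until an unsettled vertex of $S$ first receives an offer in one of them. At that moment its real offers are the union of its offers in the two local runs. So we resolve all unsettled vertices in both runs, find one with the earliest offer, and settle it. We stop when no unsettled vertex receives an offer.

Claim (A) suffices for this unless two vertices are settled and both gave inputs to the same side, say $G_2$. In that case the run on $G_1$ has only its red seed, so both inputs are red. Apply (B) on $G_2$ to the last vertex $s\in S$. If this resolves $s$, we continue as before. Otherwise $s$ turns red in the run on $G_2$, and hence in the real play. Then all of $S$ is red, so all of $G_1$ ends red. We add the input $(s,\text{red},d_{G_1}(x,s))$ to the run on $G_2$ if this distance is finite. This is the correct input if it precedes the first offer to $s$ in that run, and it has no effect otherwise. So the run on $G_2$ now agrees with the real play, and we stop.

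At the end, either the fate of $v$ is known, or $v$ lies in a local run that agrees with the real play at all times. This run has at most four inputs. If it has four, then three of them came from a side that had only its seed, and so they have the same colour. In every case some colour has at most one input, and (B) determines the fate of $v$.
\end{proof}

Let $\Red_v(y)$ be the set of all $x$ that win $v$ in the play $(x,y)$. Recall that a set $P$ is \emph{shattered} by a family if every subset of $P$ is the intersection of $P$ with a member. The \emph{VC-dimension} is the largest size of a shattered set.

\begin{lemma}\label{lem:vc}
There is an absolute constant $d_0$ such that, for every connected graph $G$ of treewidth at most three and every vertex $v$, the family $\{\Red_v(y):y\in V(G)\}$ has VC-dimension at most $d_0$.
\end{lemma}

\begin{proof}
Fix $d$ with $(2d+1)^\nu<2^d$, and suppose that a set $P$ of size $4d+4$ is shattered. Choose a bag $W$ by (T1) and (T2). Since $|W|\le4$, there is a set $S\subseteq W$ with $|S|\le3$ such that the components of $G-W$ with all their neighbours in $S$ together contain at least $d$ vertices of $P$. Let $V'$ be a minimal union of such components with $|V'\cap P|\ge d$. Then $|V'\cap P|\le d-1+|P|/2=3d+1$. Put $G_1=G[V'\cup S]$ and $G_2=G-V'$, and choose $d$-element sets $P_1\subseteq P\cap V'$ and $P_2\subseteq P\setminus V'$.

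Consider the comparison tree of Lemma~\ref{lem:sep}. At each node, the vector of signs of $a(x)+b(y)$ for $x\in P_1$ takes at most $2d+1$ values as $y$ varies. So $\Red_v(y)\cap P_1$ takes fewer than $2^d$ values for $y\in V(G_2)$, and misses some $P_1'\subseteq P_1$. With the sides exchanged, $\Red_v(y)\cap P_2$ misses some $P_2'\subseteq P_2$ for $y\in V(G_1)$. Then no $y$ satisfies $\Red_v(y)\cap P=P_1'\cup P_2'$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:three}
For every $0<\varepsilon<1$ and every connected graph $G$ of treewidth at most three, there is a strategy $X$ supported on $O(\varepsilon^{-4})$ vertices with
\[
\GGain(X)\ge(1-\varepsilon)\val(G).
\]
For the guarantee $\val(G)-\varepsilon n$, a support of size $O(\varepsilon^{-2})$ suffices. The implied constants are absolute.
\end{theorem}

\begin{proof}
We use the following form of the uniform law of large numbers \cite[Theorem 8.3.23]{Ver}. If $\widehat X$ is the empirical distribution of $m$ independent samples from $X^*$, and a family $\mathcal F$ has VC-dimension at most $d_0$, then
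\[
\mathbb E\max_{F\in\mathcal F}|\widehat X(F)-X^*(F)|=O\big(\sqrt{d_0/m}\big).
\]
Let $X^*$ be an optimal strategy. For every strategy $X$ we have $\Gain(X,y)=\sum_vX(\Red_v(y))$. Applying Lemma~\ref{lem:vc} and summing over $v$ gives
\[
\mathbb E\max_y|\Gain(\widehat X,y)-\Gain(X^*,y)|=O(n/\sqrt m).
\]
This proves the second statement. For the first, if $\val(G)\le\varepsilon n/8$, use Lemma~\ref{lem:bag} with $\delta=\varepsilon$. Otherwise use the second statement with $\varepsilon^2/8$ in place of $\varepsilon$.
\end{proof}

\section{Ladders and Judges}

We now construct graphs with vertices $z_1,\dots,z_K$ and $v$ such that the outcome at $v$ of each play $(z_i,z_j)$ with $i<j$ can be chosen freely. A \emph{ladder} turns the pair of seeds into a time difference that identifies the pair, and a \emph{judge} reads this difference. Let $K\ge2$, and put
\[
p_i=4(2K^2i+i^2)\quad(1\le i\le K),\qquad Q=3p_K,\qquad T=20Q.
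\]
For $i<j$, the sum $p_i+p_j$ determines $i+j$ and $i^2+j^2$, and hence $i$ and $j$. Whenever we join two vertices by a path, its internal vertices are new.

\begin{definition}
A \emph{ladder} consists of the following.
\begin{itemize}
\item The \emph{upper part} has a cycle with positions $0,\dots,4Q-1$. The vertices at positions $0$, $3Q$ and $2Q+p_i$ are called $R$, $R'$ and $r_i$. The vertices $r_i^-$ and $r_i^+$ just before and after $r_i$ are joined by a \emph{bypass}, a path of length $2+2Q-2p_i$.
\item The \emph{lower part} has a path with positions $0,\dots,Q$. The vertices at positions $0$, $Q$, $p_i$ and $p_i+1$ are called $B$, $B'$, $b_i$ and $b_i^+$. Each $b_i^+$ is joined to $B$ by a bypass of length $3p_i+1$.
\item The \emph{source} $z_i$ is joined to $r_i$ by a path of length $T-2Q+p_i$, and to $b_i$ by a path of length $T-p_i$. These two paths form \emph{rung} $i$.
\end{itemize}
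We call $R,B,R',B'$ the \emph{terminals}, and write $Z=\{z_1,\dots,z_K\}$.
\end{definition}

\begin{definition}
Suppose that each pair $i<j$ is assigned an \emph{outcome}: $z_i$, $z_j$ or a draw. The corresponding \emph{judge} on a ladder has a \emph{head} $v$ and a number of \emph{gates}. A gate of \emph{rank} $\sigma$ is a vertex joined
\begin{itemize}
\item to each of $R$ and $B$ by a path of length $3T$,
\item to one of $R'$ and $B'$, its \emph{signal}, by a path of length $3T-Q+2\sigma-1$,
\item to $v$ by a path of length $3T-3\sigma$.
\end{itemize}
For each pair $i<j$ there is a gate of rank $p_i+p_j$. Its signal is $R'$ if the outcome is $z_i$, and $B'$ if the outcome is $z_j$. For a draw there is one gate of each kind. Finally, a vertex $o$ is joined to each of $R$ and $B$ by a path of length $3T$, and to $v$ by a path of length $3T-4Q$.
\end{definition}

An \emph{assembly} consists of $M\ge1$ ladders that share their sources and are otherwise disjoint, any number of judges on each ladder, and any number of leaves at each head. All ranks are less than $2Q/3$, so every path of a judge is longer than $2T$. For every source $z$, every ladder and every judge on it,
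\begin{equation}\label{eq:dist}
d(z,R)=d(z,B)=T,\quad d(z,R')=T-Q,\quad d(z,B')>T,\quad d(z,v)=7T-4Q.
\end{equation}
The last distance is attained through $o$, since a route through a gate has length at least $7T-3Q$.

\begin{lemma}\label{lem:judge}
In an assembly, let the seeds be $z_i$ and $z_j$ with $i<j$. In each ladder, $R$ and $B$ take opposite colours at the same time. Each head is won by the seed that its judge prescribes, and turns grey in the case of a draw. This remains true, as does \eqref{eq:dist}, if $M=1$ and we attach at $R$ and $B$ a further graph in which they are at distance at least $2T$.
\end{lemma}

\begin{proof}
Say $z_i$ is red and $z_j$ is blue. Any path that joins two vertices of the parts or of $Z$, and uses no edge of a part, has length at least $T-2Q$. So before time $2T-4Q$, which exceeds $T+Q$, colours enter a part only by coming directly from the seeds along rungs $i$ and $j$.

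In the upper part, red reaches $r_i$ at time $T-2Q+p_i$. It reaches $r_j$ together with blue, so $r_j$ turns grey and blue does not enter. Red travels backwards to $R$, arriving at time $T+2p_i$. It also takes the bypass around $r_j$, and reaches $R'$ at time $T+Q-2p_j$. These two times differ by less than $Q$, so the segment between $R'$ and $R$ improves neither.

In the lower part, blue reaches $b_j$ at time $T-p_j$. It reaches $b_i$ together with red, so $b_i$ turns grey and red does not enter. Blue reaches $B'$ at time $T+Q-2p_j$. Its fastest route to $B$ is the bypass from $b_i^+$, by which it arrives at time $T+2p_i$.

Thus $R$ is red and $B$ is blue at time $T+2p_i$, while $R'$ is red and $B'$ is blue at time $T+Q-2p_j$. Colours enter a judge only through these terminals. Put $t_0=4T+2p_i$ and $\sigma_0=p_i+p_j$. The colours of $R$ and $B$ are due at every gate, and at $o$, at time $t_0$. The signal is due at a gate of rank $\sigma$ at time
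\[
t_0+2(\sigma-\sigma_0)-1.
\]
By \eqref{eq:dist}, nothing has reached $v$ by time $t_0$. So $o$ and the gates of rank greater than $\sigma_0$ turn grey. A gate of rank $\sigma\le\sigma_0$ takes the colour of its signal, and this colour is due at $v$ at time $t_0+3T-2\sigma_0-1-\sigma$. The first offer to $v$ therefore comes exactly from the gates of rank $\sigma_0$. These are the gates of the pair $i<j$.
\end{proof}

\begin{lemma}\label{lem:width}
An assembly with $M$ ladders has treewidth at most $4M+2$. If $M=1$, it has a tree decomposition of width four with $R$ and $B$ in a common bag.
\end{lemma}

\begin{proof}
By (T3), we may replace the paths between named vertices by edges. First let $M=1$. Move one pointer along $R',r_K^+,r_K^-,\dots,r_1^+,r_1^-$, and another along $B',b_K^+,b_K,\dots,b_1^+,b_1$. Move them one step at a time, so that the step from $r_i^+$ to $r_i^-$ is made while the second pointer is at $b_i$. Each step gives a bag consisting of $R$, $B$, the two pointers and the vertex being entered. These bags form a path.

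To the bag of the step from $r_i^+$ to $r_i^-$, attach the bag $\{r_i^+,r_i^-,b_i,r_i,z_i\}$. For each judge, attach $\{R,B,R',B',v\}$ to the first bag. To this attach one bag for each gate and for $o$, consisting of that vertex and its at most four neighbours. All bags have size at most five.

For general $M$, keep $R$, $B$ and two pointers for every ladder in each bag of the path. Make the $M$ steps from $r_i^+$ to $r_i^-$ consecutively, with all lower pointers at $b_i$. Add $z_i$ and the relevant copy of $r_i$ to the bags of these steps, and treat the judges as before. All bags have size at most $4M+3$.
\end{proof}

Leaves will serve as weights. Suppose that leaves are attached to a graph with $n_0$ vertices, and let $\ell(x,y)$ be the number of these leaves whose neighbour is won by $x$. A seed that wins a vertex also wins its leaves, except possibly the other seed. A seed placed on a leaf wins only itself unless it wins the neighbour. Hence
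\begin{equation}\label{eq:leaves}
\ell(x,y)\le\Gain(x,y)\le\ell(x,y)+n_0.
\end{equation}

For a prime $K\equiv3\pmod4$, a \emph{Paley judge} declares that $z_i$ beats $z_j$ when $i-j$ is a nonzero square modulo $K$. Every source then beats, and is beaten by, $(K-1)/2$ others. Graham and Spencer \cite{GS} proved that if $K>t^22^{2t-2}$, then for any $t$ sources there is another source that beats all of them. Our graphs with Paley judges will have $n=O(K^6)$ vertices, so for large $K$ this applies to all $t\le(\log_2n)/13$.

\section{Graphs of Treewidth Four}

With one ladder, a player can win the head simply by moving one step away from $Z$. We therefore add a structure that forces both players to use $Z$ with constant probability, and that does not increase the width.

\begin{definition}
Let $K\equiv3\pmod4$ be a prime larger than $402$, and take one ladder with one Paley judge. Join $B$ to $R$ by a path
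\[
B=a_{-T-1},\ a_{-T},\ \dots,\ a_T,\ a_{T+1}=R,
\]
and write $w=a_0$. Add a vertex $h_R$, adjacent to $R$ and joined to $a_T$ by a path of length two. Add a vertex $h_B$, adjacent to $B$ and joined to $a_{-T}$ by a path of length two. Let $n_0=O(K^5)$ be the number of vertices so far, and let $N=Kn_0$. The graph $G_K$ is obtained by attaching $100N$ leaves to each of $h_R,h_B,w$, and $N$ leaves to the head $v$.
\end{definition}

Before the leaves are attached, the new structure together with an edge $RB$ is series-parallel. So $G_K$ has treewidth at most four by Lemma~\ref{lem:width}. The next lemma says that all sources look alike to any other seed.

\begin{lemma}\label{lem:alike}
Let $u\notin Z$ be a vertex of $G_K$. When the seeds are $u$ and a source $z$, the outcome at each of $h_R,h_B,w,v$ does not depend on $z$.
\end{lemma}

The proof is a check of the possible ties, and is given in the Appendix.

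Let $g(x,y)$ be the number of vertices among $h_R,h_B,w$ that $x$ wins against $y$. Let $f(x,y)=g(x,y)+1/100$ if $x$ wins $v$, and $f(x,y)=g(x,y)$ otherwise. By \eqref{eq:leaves},
\begin{equation}\label{eq:f}
0\le\frac{\Gain(x,y)}{100N}-f(x,y)\le\frac1{100K}.
\end{equation}
Let $\lambda$ be the value of the zero-sum game $f$, and let $U$ be the uniform strategy on $Z$.

\begin{lemma}\label{lem:base}
In $G_K$ the following hold.
\begin{itemize}
\item[(i)] For distinct $z,z'\in Z$ and $u\notin Z$, we have $g(z,z')=1$, $g(z,w)=2$ and $g(u,w)\le1$.
\item[(ii)] $16/15\le\lambda\le1.31$.
\item[(iii)] Every optimal strategy of Player 2 in the game $f$ gives $Z$ probability at least $1/60$.
\end{itemize}
\end{lemma}

\begin{proof}
The \emph{offsets} of a vertex $u$ are $d(u,R)-T$ and $d(u,B)-T$. Exactly three kinds of vertices have both offsets at most $3$:
\begin{itemize}
\item rung vertices at distance $|t|\le3$ from a source, with offsets $(t,-t)$;
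\item the vertices $a_s$ with $|s|\le2$, with offsets $(1-s,1+s)$;
\item the leaves at $w$, with offsets $(2,2)$.
\end{itemize}
This is clear on the rungs and on the new structure. Every other vertex lies in a part or in the judge, or is a leaf at $v$, and is at distance at least $2T-2Q$ from one of $R$ and $B$.

In each play below, one seed is a source or some $a_s$ with $|s|\le2$. Unless $u$ is within distance one of $h_R$, we have $d(u,h_R)=d(u,R)+1$. So in these plays $h_R$ goes to the seed with the smaller first offset. If $a_s$ and a rung vertex have equal first offsets, then $R$ turns grey, and $a_s$ wins $h_R$ through the path of length two. The same rules hold for $h_B$ and the second offset.

Every $u\notin Z$ has a positive offset. If also $u\ne w$, then $u$ has an offset at least $2$, or is a rung vertex with an offset equal to $1$. Hence, for $z\in Z$,
\begin{equation}\label{eq:g}
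g(z,u)\ge1\quad(u\notin Z),\qquad g(w,u)\ge2\quad(u\notin Z\cup\{w\}).
\end{equation}
In particular $g(u,z)\le2$ and $g(u,w)\le1$ for all $u\notin Z$. Comparing distances gives $g(z,w)=2$, $g(w,z)=1$ and $g(R,z)=2$. When the seeds are distinct sources, $R$ and $B$ take opposite colours at the same time. So each seed wins one of $h_R,h_B$, and $w$ turns grey. This proves (i).

Let $X_0=\frac13w+\frac23U$. By \eqref{eq:g} and $g(z,w)=2$,
\begin{equation}\label{eq:X0}
g(X_0,u)\ge4/3\qquad(u\notin Z).
\end{equation}
Also $g(X_0,z)=1-2/(3K)\ge5/6$ for $z\in Z$. So $\frac45X_0+\frac15R$ earns at least $16/15$ against every vertex, and $\lambda\ge16/15$.

For the upper bound, let
\[
Y_0=0.3\,w+0.1\,U+0.15\,(a_{-2}+a_{-1}+a_1+a_2),
\]
and let $\Sigma(x)$ be the sum of $g(x,a_s)$ over $s=\pm1,\pm2$. We have $\Sigma(w)=8$. The other vertices fall into four cases.
\begin{itemize}
\item A rung vertex with offsets $(t,-t)$, $|t|\le3$, never wins $w$. It wins both $h_R$ and $h_B$ only if $t<1-s$ and $-t<1+s$, that is, if $s=-t$. So $\Sigma\le5$, and $\Sigma\le4$ for a source.
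\item For $t=\pm1,\pm2$, the vertex $a_t$ wins nothing against itself. Against another $a_s$ it wins one of $h_R,h_B$, and it wins $w$ only if $|t|<|s|$. So $\Sigma\le5$.
\item A leaf at $w$ scores $0$ against $a_{\pm1}$, and at most $2$ against $a_{\pm2}$. So $\Sigma\le4$.
\item Any other vertex loses $w$, and at least one of $h_R,h_B$, to each $a_s$. So $\Sigma\le4$.
\end{itemize}
Thus $g(x,Y_0)$ is at most $0.6+0.1+0.6$ for a source, $0+0.1+1.2$ for $w$, and $0.3+0.2+0.75$ otherwise. So $g(x,Y_0)\le1.3$ for all $x$, and $\lambda\le1.31$.

Finally, if an optimal strategy of Player 2 gives $Z$ probability $\kappa$, then \eqref{eq:X0} yields $\frac43(1-\kappa)\le1.31$. Hence $\kappa\ge1/60$.
\end{proof}

\begin{theorem}\label{thm:four}
There are arbitrarily large connected graphs $G$ of treewidth four on which every strategy $X$ supported on at most $(\log_2n)/13$ vertices satisfies
\[
\GGain(X)<(1-10^{-6})\val(G).
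\]
\end{theorem}

\begin{proof}
Take $G=G_K$ with $K$ large. We show that in the game $f$, Player 2 can hold $X$ to at most $\lambda-1/480000$. If $X(Z)\le1/20$, then Lemma~\ref{lem:base} gives
\[
f(X,w)\le1+\tfrac1{20}+\tfrac1{100}\le\lambda-\tfrac1{150}.
\]

Suppose that $X(Z)>1/20$. Choose a source $z^*$ that beats every source in the support of $X$. Let $Y$ be optimal for Player 2 in the game $f$, and put $\kappa=Y(Z)\ge1/60$. Obtain $Y'$ from $Y$ by moving all the probability on $Z$ to $z^*$.

By Lemma~\ref{lem:alike}, $f(u,Y')=f(u,Y)\le\lambda$ for $u\notin Z$. By the same lemma, the number $\beta=\sum_{u\notin Z}Y(u)f(z,u)$ is the same for all $z\in Z$. Each source is beaten by half of the others, so
\[
\lambda\ge f(U,Y)=\beta+\kappa\Big(1-\frac1K\Big)\Big(1+\frac1{200}\Big)\ge\beta+\kappa+\frac{\kappa}{400}.
\]
A source $z$ in the support of $X$ has $f(z,z^*)=1$. Hence $f(z,Y')=\beta+\kappa\le\lambda-\kappa/400$, and
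\[
f(X,Y')\le\lambda-\frac1{20\cdot60\cdot400}=\lambda-\frac1{480000}.
\]

Since $\lambda\le1.31$, the loss exceeds $1.5\cdot10^{-6}\lambda$ in both cases. The stated inequality follows from \eqref{eq:f} for large $K$. By Theorem~\ref{thm:three}, the treewidth is then exactly four.
\end{proof}

These graphs have $\val(G)\ge n/3$. By \cite{Alt,LY}, a support of size $O(\varepsilon^{-2}\log n)$ therefore achieves a fraction $1-\varepsilon$ of the safety value, so the order $\log n$ is exact for them.

\section{Graphs of Larger Treewidth}

With several ladders, leaving $Z$ is costly. A vertex $u\notin Z$ belongs to just one ladder, counted with its judges and leaves. Every path from $u$ to a head of another ladder passes through a source, so it is longer than $7T-4Q$. By \eqref{eq:dist} and Lemma~\ref{lem:dist},
\begin{equation}\label{eq:out}
\text{against any $u\notin Z$, a source wins all the heads of at least $M-1$ ladders.}
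\end{equation}

\subsection{The Cost of a Small Support}

\begin{theorem}\label{thm:large}
{\rm (i)} On every connected graph $G$ of treewidth at most $k$, some strategy supported on at most $2k+2$ vertices guarantees $\val(G)/(k+2)$.

{\rm (ii)} For every fixed $M\ge2$, there are arbitrarily large connected graphs of treewidth at most $4M+2$ with $\val(G)\ge(\frac12-o(1))n$, on which every strategy supported on at most $(\log_2n)/13$ vertices guarantees at most $(\frac1M+o(1))n$.
\end{theorem}

\begin{proof}
For (i), take $\delta=(k+1)/(k+2)$ in Lemma~\ref{lem:bag}, and use $\val(G)\le n/2$.

For (ii), take $M$ ladders with one Paley judge each, on $n_0$ vertices in total. Attach $N=Kn_0$ leaves to each head, so that $n=(M+o(1))N$ as $K\to\infty$. Lemma~\ref{lem:width} bounds the treewidth. The uniform strategy on $Z$ wins $M(K-1)/(2K)$ heads on average against a source. By \eqref{eq:out}, it wins at least $M-1\ge M/2$ against any other vertex. So $\val(G)\ge(\frac12-o(1))n$.

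Against a strategy with small support, Player 2 chooses a source that beats all the sources in that support. Player 1 then wins no head from a source, and at most one from any other vertex. By \eqref{eq:leaves}, she gains at most $N+n_0$.
\end{proof}

Taking $M=\lfloor(k-2)/4\rfloor$ for $k\ge10$ shows that the fraction in (i) is optimal up to an absolute constant factor.

\subsection{Nash Equilibria}

We now let each player maximize his or her own gain. In an \emph{$\eta$-equilibrium}, neither player can gain more than $\eta$ by deviating. Chen, Deng and Teng \cite{CDT} proved that it is PPAD-complete to find a $(1/m)$-equilibrium of an $m\times m$ bimatrix game $(C,D)$ with entries in $[0,1]$.

\begin{theorem}\label{thm:ppad}
Finding a mixed Nash equilibrium of two-player competitive diffusion, with one seed each, is PPAD-complete on connected unweighted graphs of treewidth at most $14$.
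\end{theorem}

\begin{proof}
The payoff matrices can be computed in polynomial time, so the problem is in PPAD. Given $(C,D)$, form the standard symmetrization
\[
E=\begin{pmatrix}0&J+C\\ J+D^{\mathsf T}&0\end{pmatrix},
\]
where $J$ is the all-ones matrix and $E(s,s')$ is the payoff for playing $s$ against $s'$. Let $L=10^4m$. Take $K=2mL$ sources, with $L$ sources of each \emph{type} $s\in\{1,\dots,2m\}$. For distinct sources $z,z'$ of types $s,s'$, put
\[
e(z,z')=\big\lfloor L\big(0.49+E(s,s')/200\big)\big\rfloor\in[0.49L,\ 0.5L].
\]

Build an assembly with three ladders and $L$ judges on each. In each ladder, let $e(z,z')$ judges award the pair to $z$, let $e(z',z)$ award it to $z'$, and let the others declare a draw. If this graph has $n_0$ vertices, attach $n_0$ leaves to every head. The result has polynomial size and treewidth at most $14$. Divide all gains by $3Ln_0$. By \eqref{eq:leaves}, a gain then exceeds the fraction of heads won by at most $1/L$, and the two gains add up to at most $1.001$.

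Let $(X,Y)$ be a Nash equilibrium, and let $\mu$ be the sum of the probabilities that $X$ and $Y$ place outside $Z$. The uniform strategy on $Z$ earns at least $0.489$ against a source. By \eqref{eq:out}, it earns at least $2/3$ against any other vertex. Each player could deviate to it, so
\[
\tfrac23\mu+0.489(2-\mu)\le1.001,
\]
which gives $\mu\le0.13$. A vertex outside $Z$ therefore earns at most $\frac13+\frac23(0.13)+0.001<0.489$. It is not a best response, so $\mu=0$.

Let $\xi$ and $\zeta$ be the distributions of types under $X$ and $Y$. By Lemma~\ref{lem:judge}, Player 1 earns at most $0.49+E(\xi,\zeta)/200+1/L$. A uniformly random source of type $s$ coincides with the opposing seed with probability at most $1/L$, so it earns at least $0.49+E(s,\zeta)/200-2/L$. The same holds for Player 2. Thus $(\xi,\zeta)$ is an $\eta$-equilibrium of the symmetric game $E$, with $\eta=600/L$.

Write $\xi=(\xi_1,\xi_2)$ and $\zeta=(\zeta_1,\zeta_2)$ according to the blocks of $E$, and let $|\cdot|$ denote total mass. Some pure strategy earns at least $1/2$ against $\zeta$, so
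\[
2\big(|\xi_1||\zeta_2|+|\xi_2||\zeta_1|\big)\ge E(\xi,\zeta)\ge\tfrac12-\eta.
\]
After exchanging the players if necessary, $|\xi_1||\zeta_2|\ge1/9$. A deviation from $(\xi_1/|\xi_1|,\zeta_2/|\zeta_2|)$ that gains $\gamma$ in $(C,D)$ gives a deviation within one block that gains $\gamma|\xi_1||\zeta_2|$ in $E$. So this pair is a $9\eta$-equilibrium of $(C,D)$, and $9\eta\le1/m$.
\end{proof}

\section{Conclusion and Future Work}

The connected graphs of treewidth at most $k$ admit safe strategies that are arbitrarily close to optimal, with support bounded independently of the graph, if and only if $k\le3$. The proposal of \cite{JV} to randomize over few vertices thus works well beyond trees. From treewidth four on, no rule for choosing a bounded number of vertices can give such guarantees on all graphs.

Several questions remain. We have not optimized the exponent in Theorem~\ref{thm:three} or the constant in Theorem~\ref{thm:four}, and the true loss at treewidth four may be much larger. The least treewidth at which equilibria become hard to find is also left open. Finally, our constructions are not planar and have large diameter, so it would be interesting to decide whether small supports suffice on planar graphs or in random models of social networks.

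\begin{thebibliography}{99}

\bibitem{ABKKW} N. Alon, G. Brightwell, H. A. Kierstead, A. V. Kostochka, and P. Winkler. Dominating sets in $k$-majority tournaments. \emph{J. Combin. Theory Ser. B}, 96:374--387, 2006.

\bibitem{AFPT} N. Alon, M. Feldman, A. D. Procaccia, and M. Tennenholtz. A note on competitive diffusion through social networks. \emph{Inform. Process. Lett.}, 110:221--225, 2010.

\bibitem{Alt} I. Alth\"ofer. On sparse approximations to randomized strategies and convex combinations. \emph{Linear Algebra Appl.}, 199:339--355, 1994.

\bibitem{BJNR} D. Boudreau, J. Janssen, R. Nowakowski, and E. Roshanbin. Safe strategies for competitive diffusion in social networks. Manuscript, as cited in \cite{JV}.

\bibitem{BCT} R. Bourneuf, P. Charbit, and S. Thomass\'e. A dense neighborhood lemma, with applications to domination and chromatic number. arXiv:2504.02992, 2025.

\bibitem{BFT} L. Bulteau, V. Froese, and N. Talmon. Multi-player diffusion games on graph classes. arXiv:1412.2544, 2014.

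\bibitem{CRW} M. Charikar, P. Ramakrishnan, and K. Wang. Approximately dominating sets in elections. arXiv:2504.20372, 2025.

\bibitem{CDT} X. Chen, X. Deng, and S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. \emph{J. ACM}, 56(3), Article 14, 2009.

\bibitem{Erd} P. Erd\H{o}s. On a problem in graph theory. \emph{Math. Gaz.}, 47:220--223, 1963.

\bibitem{EB} S. R. Etesami and T. Ba\c{s}ar. Complexity of equilibrium in diffusion games on social networks. arXiv:1403.3881, 2014.

\bibitem{FNS} T. Feder, H. Nazerzadeh, and A. Saberi. Approximating Nash equilibria using small-support strategies. In \emph{Proc. 8th ACM Conference on Electronic Commerce}, 2007.

\bibitem{GS} R. L. Graham and J. H. Spencer. A constructive solution to a tournament problem. \emph{Canad. Math. Bull.}, 14:45--48, 1971.

\bibitem{Ito} T. Ito, Y. Otachi, T. Saitoh, H. Satoh, A. Suzuki, K. Uchizawa, R. Uehara, K. Yamanaka, and X. Zhou. Computational complexity of competitive diffusion on (un)weighted graphs. arXiv:1412.3334, 2014.

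\bibitem{JV} J. Janssen and C. Vautour. Finding safe strategies for competitive diffusion on trees. arXiv:1404.5356, 2014.

\bibitem{LY} R. J. Lipton and N. E. Young. Simple strategies for large zero-sum games with applications to complexity theory. In \emph{Proc. 26th ACM Symposium on Theory of Computing}, 1994.

\bibitem{McG} D. C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.

\bibitem{RS} N. Robertson and P. D. Seymour. Graph minors. II. Algorithmic aspects of tree-width. \emph{J. Algorithms}, 7:309--322, 1986.

\bibitem{SM} L. Small and O. Mason. Nash equilibria for competitive information diffusion on trees. \emph{Inform. Process. Lett.}, 113:217--219, 2013.

\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\section*{Appendix: Proof of Lemma \ref{lem:alike}}

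\begin{proof}
Every source has distances $T+1$, $T+1$, $2T+1$ and $7T-4Q$ to $h_R$, $h_B$, $w$ and $v$, respectively. By Lemma~\ref{lem:dist}, we need only consider vertices $u\notin Z$ that match one of these four distances. Put $\rho(u)=\min\{d(u,R),d(u,B)\}$.

First let $u$ lie in the component of $G_K-\{R,B\}$ that contains $w$. Then $d(u,w)\le T+3$ and $d(u,v)=\rho(u)+6T-4Q$. So a tie occurs only for $u=a_{\pm1}$. If $u=a_1$, then $R$ turns grey. In $G_K-R$, the seed $a_1$ is strictly closer to $h_R$ and $w$. The source is strictly closer to $B$ and $h_B$. It is also strictly closer to $v$, since $a_1$ can reach $v$ only through $B$. The case $u=a_{-1}$ is the same with $R$ and $B$ exchanged.

Now let $u$ lie in the ladder or the judge, or be a leaf at $v$. A ladder vertex outside $Z$ has $\rho(u)<T$, and the other vertices are within distance $6T+Q$ of $v$. So $d(u,v)<7T-4Q$, and $u$ wins $v$.

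Since $d(u,w)=\rho(u)+T+1$, a tie at $h_R$, $h_B$ or $w$ requires $d(u,R)=T$ or $d(u,B)=T$. No ladder vertex outside $Z$ has this property. Hence $u$ lies on a path of the judge that starts at a terminal. It is at distance $T$ from that terminal if the terminal is $R$ or $B$, and at distance $T-Q$ if it is $R'$ or $B'$.

\begin{itemize}
\item[(i)] The terminal is $R$, $B$ or $R'$. By \eqref{eq:dist}, the two colours reach it together, and it turns grey. After it is deleted, $u$ is at distance more than $4T$ from every other terminal. The source still reaches one of $R$ and $B$ at time $T$, and from there it reaches $h_R$, $h_B$ and $w$ within $2T+3$ further steps. So the source wins all three.

\item[(ii)] The terminal is $B'$. Let the source be $z_i$. Both colours reach $b_i$ at time $T-p_i$, and it turns grey. In $G_K-b_i$, the seed $u$ is at distance $T+2p_i$ from $B$, and more than $2T$ from $R$. The source is at distance $T$ from $R$, and more than $2T$ from $B$. So $u$ wins $h_B$, while the source wins $h_R$ and $w$.
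\end{itemize}
In every case the outcome is independent of the source.
\end{proof}

\end{document}
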